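# HOW WELL CAN AVERAGED CONSTRAINTS ENFORCE STAFF CEILINGS IN A GRADED MANPOWER SYSTEM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an $n$ rank fractional flow system with positive attrition, whose staff must respect linear ceilings with nonnegative coefficients in every period. Grinold and Stanford replace this infinite list of constraints by a discounted average. We find, up to logarithmic factors, the best accuracy that polynomially many prescribed averages can have.

Discounted averages can understate the unavoidable peak load by a factor of order $n$. Any $N$ averages chosen independently of the ceilings can understate it by a factor of order $\sqrt{n/\log n}\,/\log N$. Conversely, polynomially many averages over arithmetic progressions are accurate within a factor $O(\sqrt n)$ and an additive error $\varepsilon$. The factor is an absolute constant if there are no demotions. A linear program of size polynomial in $1/\varepsilon$ and the length of the data has the same accuracy. The exponent $1/2$ cannot be lowered by any method that learns the ceilings through polynomially many queries for a most heavily loaded one.

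## INTRODUCTION

This paper concerns the infinite horizon model of Grinold and Stanford [1, Section III]. The row vector $x(t)$ gives the staff in each of $n$ ranks, $u(t)$ gives the appointments, and $Q\ge0$ is the promotion matrix. Let $e$ be a column of ones. After the growth factor and the rank weights are scaled out, a *plan* from the given distribution $x$ is a sequence with

$$x(t+1)=x(t)Q+u(t),\qquad u(t)\ge0,\qquad x(t)e=1,\qquad x(0)=x .$$

As in [1], the attrition vector $v=e-Qe$ is strictly positive. Let $H\ge2$ be an integer with $v_i\ge1/H$ for all $i$. A distribution $y$ with $y\ge yQ$ is an *equilibrium*.

We are given finitely many *ceilings*, which are column vectors $a\in[0,1]^n$. The *load* of $y\ge0$ is $\|y\|=\max_a ya$. The smallest load that can be respected forever is

$$\rho^*=\min_{\text{plans}}\ \sup_t\|x(t)\| .$$

The question raised in [1], whether the system can stay in a constraint set indefinitely, asks here whether $\rho^*$ is at most a given number.

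Grinold and Stanford obtain a necessary condition by adding the constraints of all periods with weights $\alpha^t$, and they suspect that little is lost. We ask how far this device can be taken. A *weighting* $\omega$ is a probability distribution on the periods. A family $\mathcal W$ of weightings gives the lower bound

$$\rho(\mathcal W)=\inf_{\text{plans}}\ \sup_{\omega\in\mathcal W}\Big\|\sum_t\omega(t)x(t)\Big\|\ \le\ \rho^* .$$

One could list about $H/\varepsilon$ periods separately, but $H$ can be exponential in the length of the data. We seek families of size polynomial in $\log H$.

The answer depends on the cycles of the promotion graph, which has an arc $(i,j)$ when $Q_{ij}>0$. Let $\kappa$ be the largest number of vertex-disjoint cycles with pairwise different lengths. Then $\kappa\le\sqrt{2n}$. If there are no demotions, so that $Q$ is upper triangular, then $\kappa\le1$.

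Section I shows that $N$ weightings chosen independently of the ceilings can lose a factor of order $\kappa/\log N$. Section II shows how to delay the staff flows by a well spread random amount. Section III uses these delays to prove

$$\rho^*\le O(\kappa+1)\,\rho(\mathcal W)+\varepsilon$$

for an explicit family of size polynomial in $n$, $\log H$ and $1/\varepsilon$. Section IV obtains the same accuracy from one linear program. Section V discusses uses and limitations.

Attainable and maintainable distributions are treated by Davies [2] and Haigh [3]. For Markov decision processes our question is known as distributional safety [4]. Its exact form is at least as hard as the Skolem problem even without control [5], and [6] gives sufficient certificates. For a fixed matrix, the Kreiss theorem bounds peaks by $O(n)$ times discounted averages [7]; see [8] for related bounds on hitting times. We know of no earlier guarantee of our kind for controlled systems.

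Several ingredients are borrowed. Smoothing a flow by averaging delayed copies is used by Fleischer and Skutella [9]. The difficulty here is that staff cannot be held in place. Prime cycles and the counting of cycle lengths come from unary automata [10, 11], and hiding a random set from an oracle is standard [12]. Our renewal estimate follows the Fourier approach of [13]. Linear programs in expected occupation times are described in [14].

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $|\cdot|_1$ for the sum of absolute values and TV for total variation distance. Intervals of periods consist of integers.

## I. LOWER BOUNDS

This section gives systems on which averaged constraints are inaccurate.

Consider discounting first. Let $n\ge3$, let $Q_{i,i+1}=1-1/(2n)$ for $i<n$, and let all other entries be zero. Everyone starts in rank 1, and the only ceiling counts rank $n-1$. Every plan has load at least $1/2$ in period $n-2$. The plan that appoints only to rank $n$ has load zero in all other periods. Its discounted average load is therefore at most

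$$(1-\alpha)\alpha^{n-2}\le1/(n-1)$$

for every $\alpha\in(0,1)$. Thus all discount factors together can lose a factor $(n-1)/2$, even when $\kappa=0$.

Other weightings are limited as follows. By a *query* we mean submitting a vector $y\ge0$ and receiving a ceiling that maximizes $ya$.

**Theorem 1:**

For every $m\ge2$ there is a system $(Q,x)$ with $\kappa=m$, $n=O(m^2\log m)$ and $\log H=O(m\log m)$ that has the following properties. Let $N\ge1$ and $k=\ln N+4$.

(i) For every family $\mathcal W$ of $N$ weightings there is a single 0–1 ceiling for which $\rho^*\ge1/2$ and $\rho(\mathcal W)\le k/m$.

(ii) Suppose a randomized procedure knows $(Q,x)$ and learns the ceilings through at most $N$ queries. Suppose that for every set of ceilings, with probability at least $2/3$, it returns $\underline\rho$ with $\underline\rho\le\rho^*\le F\underline\rho+1/m$. Then $F\ge m/(2k)-1$.

**Proof:**

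Let $p_1,\dots,p_m$ be the first $m$ primes that are at least $m$. Each is $O(m\log m)$. Form disjoint cycles of ranks with these lengths. Let $Q$ be $1-1/H$ times the resulting permutation matrix, where $H=2\prod p_i$. Place a share $1/m$ of the staff in one rank of each cycle.

The *rotating plan* replaces each leaver in the rank that the leaver would have entered. All its entries $x_j(t)$ are $0$ or $1/m$.

Choose one rank from each cycle, uniformly and independently, and let $a$ be the indicator of the chosen ranks. By the Chinese remainder theorem, there is a period $t<H/2$ in which all surviving original staff occupy chosen ranks. Hence every plan has $x(t)a\ge1/2$.

For fixed nonzero $y\ge0$ put $\|y\|_0=\max(\max_jy_j,\ ye/m)$. The variable $S=ya/\|y\|_0$ is a sum of independent terms in $[0,1]$, and $ES\le m/\min p_i\le1$. Therefore $E\exp S\le\exp2$, and

$$P\big(ya\ge k\|y\|_0\big)\le\exp(2-k)<1/(7N). \tag{1}$$

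Every average $y$ of the rotating plan has $\|y\|_0=1/m$. Applying (1) to the $N$ averages proves (i).

For (ii), let the first instance have as ceilings the unit vectors and $e/m$. Its load is $\|\cdot\|_0$, and $\rho^*=1/m$. The second instance also has the random ceiling $a/k$, so $\rho^*\ge1/(2k)$.

Run the procedure on both with the same random choices and the same rule for ties. Apply (1) to the queries of the first run. With probability at least $6/7$ the two runs receive the same replies. With positive probability they therefore agree and are both correct. This gives $1/(2k)\le(F+1)/m$. ||

Here $m=\Omega(\sqrt{n/\log n})$. So even $\exp(n^{o(1)})$ weightings or queries leave a factor $n^{1/2-o(1)}$. For unrestricted algorithms we have a weaker bound.

**Theorem 2:**

For every fixed $\gamma\in(0,1/2)$ it is NP-hard to distinguish $\rho^*\le\gamma$ from $\rho^*\ge1-\gamma$, even with one explicitly given 0–1 ceiling.

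**Proof:**

We may take $\gamma$ rational. We use the following consequence of the PCP and parallel repetition theorems [15]. For some $q=q(\gamma)$, given constraints on pairs of $q$-valued variables, it is NP-hard to distinguish whether all of them or at most a fraction $\gamma$ of them can be satisfied.

Give the variables distinct primes $p_i\ge q$ of polynomial size. Period $t$ encodes the assignment $(t\bmod p_i)\bmod q$. For each constraint on variables $i,j$, form a cycle of $p_ip_j$ ranks, and start an equal share of the staff at its rank 0. The ceiling counts the ranks that encode a satisfying pair. Let every attrition rate be $\gamma/\prod p_i$.

The load of the rotating plan in period $t$ is the fraction of constraints satisfied by $t$. Thus $\rho^*\le\gamma$ in the second case. In the first case some $t<\prod p_i$ satisfies every constraint, and the surviving original staff alone give load at least $1-\gamma$. ||

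## II. DELAYING A POSITION

This section constructs the delays needed for the upper bounds.

Regard the staff as a unit mass of *positions*. A position in rank $i$ moves to rank $j$ with probability $Q_{ij}$. With probability $v_i$ it is vacated and refilled, in a rank selected by a rule that may use the past and private randomness. The successive distributions of its rank form a plan. Every plan arises in this way, by refilling according to $u(t)/u(t)e$. Probability is only a means of adding up flows, and the resulting plans are deterministic.

Let $w\ge n$ be a power of two exceeding a sufficiently large absolute constant, and let $R=w^{100}$. We make no attempt to economize on exponents.

For an integer $W\ge1$, consider the pairs $(z,u)$ in which $z$ is a distribution and

$$u\ge0,\qquad ue=zv,\qquad |zQ+u-z|_1\le2/W. \tag{1}$$

The average of any plan over $W$ consecutive periods satisfies (1). For each rank $s$, choose a solution that maximizes $z_s$. From now on $(z,u)$ denotes the mean of these $n$ solutions. Put $p=u/ue$ and $G=Q+vp$. Call rank $s$ *$W$-heavy* if $z_s\ge2n/w$.

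**Lemma 1:**

(i) In any plan, the average share of staff outside the $W$-heavy ranks over $W$ consecutive periods is at most $2n^3/w$.

(ii) There is a Markov chain $\tilde G$, the *reference chain*, with $z\tilde G=z$ and $|z_i\tilde G_{ij}-z_iG_{ij}|\le1/W$. A position starting in a heavy rank can imitate it for $r$ periods, with probability of failure at most $rw/W$.

(iii) Let $s$ be heavy and $d\le n$. The first time at which the reference chain returns to $s$ after a positive multiple of $d$ steps has mean at most $w/2$.

**Proof:**

The average share of rank $s$ in any plan is at most $nz_s$. This gives (i).

Let $z'=zG$. The reference chain takes a step of $G$. On reaching $j$, it is relocated with probability $(z'_j-z_j)^+/z'_j$, to a rank drawn in proportion to $(z-z')^+$. This preserves $z$, and a step from $z$ involves a relocation with probability at most $1/W$.

From a heavy rank, the law of the chain is at most $wz$ at all times. The position uses the rule $G$, makes the same relocation draws, and declares failure when a relocation is called for. This gives (ii).

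In a finite chain, a state of stationary probability $\pi>0$ has mean return time at most $1/\pi$. Apply this to the pair (rank, time modulo $d$), with $\pi=z_s/d$, to obtain (iii). ||

The next lemma spreads a position evenly over a short arithmetic progression. It is the source of the factor $\kappa$.

**Lemma 2:**

Let $W=R^2$. Each rank can be given a *label* in $\{1,\dots,n\}$, with at most $\kappa+2$ labels in use, so that the following holds. If $s$ is heavy and has label $d$, the reference chain started at $s$ has a randomized stopping time $D_0$, divisible by $d$, at which it is in $s$, and

$$P(D_0>w^{45})\le1/w,\qquad \mathrm{TV}(D_0,\ D_0+U)\le3/w .$$

Here $U$ is independent and uniform on $\{0,d,\dots,(w-1)d\}$. For rational data the labels can be computed in polynomial time.

**Proof:**

*The labels.* The flows $z_i\tilde G_{ij}$ form a circulation, which is a sum of at most $n^2$ flows around simple cycles. So each heavy rank lies on a cycle whose arcs all carry at least $2/(nw)\ge2w^{-2}$.

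Let $\Gamma$ consist of the arcs with flow at least $w^{-5}$. In each strong component of $\Gamma$ that contains a heavy rank, choose one such cycle. Its length is the label of all heavy ranks in the component. Other ranks receive label 1.

The chosen cycles are disjoint. Those that lie in the promotion graph have at most $\kappa$ different lengths. Any other chosen cycle has an arc $(i,j)$ with $Q_{ij}=0$, and then $z_iv_ip_j\ge w^{-2}$ by Lemma 1(ii). If $(i,j)$ and $(i',j')$ are two such arcs, the arcs $(i,j')$ and $(i',j)$ carry at least $w^{-4}-1/W\ge w^{-5}$. The two cycles then belong to one component. Hence at most one chosen cycle leaves the promotion graph, and there are at most $\kappa+2$ labels.

*The likely return times generate $d$.* Let $X$ be the length of an excursion from $s$ to $s$, and put

$$\Lambda=\{\ell\le w^{10}:P(X=\ell)\ge w^{-19}\},\qquad h=\gcd\Lambda .$$

Since $EX\le w/2$, we have $P(X\notin\Lambda)\le2w^{-9}$. We claim that $h$ divides $d$.

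Let $T_i$ be the hitting time of $i$, counted from time zero. The bound $1/z_i$ on the mean return time gives $\tilde G_{ij}E_jT_i\le1/z_i$. Thus $E_jT_i\le w^5$ for every arc $(i,j)$ of $\Gamma$. Following a path in $\Gamma$ from $s$ to $j$, we get $1+E_jT_s\le w^6$ throughout the component of $s$.

An arc $(i,j)$ of the chosen cycle is used on average $z_i\tilde G_{ij}/z_s\ge2w^{-2}$ times per excursion. Given that it is used, the mean number of uses is at most $1+E_jT_s$. So an excursion uses it with probability at least $2w^{-8}$.

During an excursion, the conditional probability that $h$ does not divide $X$ is a martingale. By Doob's inequality it reaches $1/2$ with probability at most $4w^{-9}$. Call an excursion good if this does not happen.

If a good excursion is in rank $i$ at time $t$, then $P_i(T_s\equiv-t\bmod h)>1/2$. Hence $t$ is congruent to a residue $\phi(i)$ that depends only on $i$. Every arc $(i,j)$ of the chosen cycle is used by some good excursion, so $\phi(j)\equiv\phi(i)+1$. Adding around the cycle proves the claim.

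Fix $\ell_0\in\Lambda$. The set $\Lambda$ generates the group $h\mathbb Z/\ell_0\mathbb Z$, so $d$ is congruent modulo $\ell_0$ to a sum of fewer than $\ell_0$ members of $\Lambda$. Correcting by a multiple of $\ell_0$, we write $d$ as a signed sum of at most $3w^{10}$ members of $\Lambda$.

*The stopping time.* Make $J$ excursions, where $J$ is an independent Poisson variable of mean $w^{43}$. Let $S$ be their total length. The numbers of excursions of the various lengths are independent Poisson variables, with means at least $w^{24}$ for lengths in $\Lambda$.

Adding one to a Poisson variable of mean $\lambda$ changes its law by at most $\lambda^{-1/2}$ in total variation. Therefore $\mathrm{TV}(S,S+\ell)\le w^{-12}$ for $\ell\in\Lambda$, and $\mathrm{TV}(S,S+d)\le3w^{-2}$.

Now continue with further excursions, if necessary, until the total length $D_0$ is divisible by $d$. The law of the added length depends only on $S$ modulo $d$. Hence $\mathrm{TV}(D_0,D_0+d)\le3w^{-2}$, which gives the bound for $U$.

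Finally, $D_0$ is no later than the $J$th return at a multiple of $d$. Lemma 1(iii) gives $ED_0\le w^{44}$, and Markov's inequality completes the proof. ||

We also need long delays. Their laws will depend on the rank, so it is essential that they share one upper envelope of bounded mass.

**Lemma 3:**

There is an absolute integer $B$ with the following property. Let $X_1,X_2,\dots$ be independent copies of a positive integer variable $X$ with $EX\le w/2$. Let $\sigma_0\ge w$ be a power of two, and let $\Sigma$ be the set of powers of two in $[\sigma_0,w^{96}\sigma_0)$.

Some randomized stopping rule fails with probability at most $1/w$ and otherwise stops at a partial sum $D\le w^{97}\sigma_0$. For every $r$,

$$P(\text{success},\ r\le D<r+w)\le\frac{O(1)}{|\Sigma|}\sum_{\sigma\in\Sigma}\frac w\sigma\,\mathbf 1[r\le B\sigma]. \tag{2}$$

**Proof:**

*Regular scales.* Put $M(r)=E[X;X\le r]$. For $r\ge w$ we have $1/2\le M(r)\le w/2$. So the nondecreasing sequence $F(j)=\log_2M(2^j)$, $j\ge\log_2w$, increases by at most $\log_2w$ in all. Call $2^j$ *regular* if $|F(i)-F(j)|\le|i-j|/8$ for all $i\ge\log_2w$.

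An irregular $j$ is an endpoint of an interval on which $F$ rises by more than one eighth of its length. Any finite family of intervals has a subfamily with the same union that covers no point three times. Such a subfamily of our intervals has total length at most $16\log_2w$. Hence there are at most $g=32\log_2w$ irregular scales. Since $|\Sigma|=3g$, we can choose regular scales $\sigma_1<\dots<\sigma_{2g}$ in $\Sigma$.

*One attempt.* Fix a regular $\sigma$, and put $\mu=M(\sigma)$ and $\lambda=\sigma/\mu$. Regularity and the inequality $P(X>r)\le\sum_{i\ge0}M(2^{i+1}r)/(2^ir)$ give

$$\begin{aligned}E\min(X,r)&=O\big(\mu\max(1,r/\sigma)^{1/8}\big)&&(r\ge w),\\ M(r)&=\Omega\big(\mu(r/\sigma)^{1/8}\big)&&(w\le r\le\sigma).\end{aligned} \tag{3}$$

An *attempt at $\sigma$* adds $J'+J''$ fresh copies of $X$, where $J',J''$ are independent geometric variables on $\{0,1,\dots\}$ with mean $\lambda$. Call the sum $Y$. For $r\ge\sigma$,

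$$P(Y>r)\le2\lambda E\min(X,r)/r=O\big((\sigma/r)^{7/8}\big). \tag{4}$$

The characteristic function of $Y$ is $(1+\lambda\psi)^{-2}$, where $\psi(\theta)=1-E\exp(\mathrm i\theta X)$. Since $\operatorname{Re}\psi\ge0$, we have $|1+\lambda\psi|\ge\max(1,\lambda|\psi|)$.

Let $\theta=1/r$ with $w\le r\le\sigma$, and put $\beta=M(r)/(2r)$. Then

$$E[\sin\theta X;X\le r]\ge\beta,\qquad \big(E[\sin\theta X;X>r]\big)^2\le2P(X>r)\operatorname{Re}\psi .$$

The second inequality follows from Cauchy–Schwarz and $\sin^2\le2(1-\cos)$. Thus either $|\operatorname{Im}\psi|\ge\beta/2$ or $8P(X>r)\operatorname{Re}\psi\ge\beta^2$. By (3), $P(X>r)=O(\mu/r)$, and in both cases

$$\lambda|\psi(\theta)|=\Omega\big((\sigma\theta)^{3/4}\big).$$

Esseen's inequality [16] bounds the probability of any interval of length $w$ by $O(w)$ times the integral over $[-1/w,1/w]$ of the modulus of the characteristic function. Hence

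$$\sup_rP(r\le Y<r+w)=O(w)\int_0^\infty\min\big(1,(\sigma\theta)^{-3/2}\big)\,d\theta=O(w/\sigma). \tag{5}$$

*The rule.* Choose $j$ uniformly in $\{1,\dots,g\}$ and make an attempt at $\sigma_j$. Stop if $Y\le(B-1)\sigma_j$. Otherwise let $i$ satisfy $2^{i-1}\sigma_j<Y\le2^i\sigma_j$, replace $j$ by $j+i+1$, and repeat. Fail if $j>2g$.

By induction, the sum accumulated before an attempt at $\sigma_j$ is at most $\sigma_j$. Success in that attempt therefore gives $D\le B\sigma_j\le w^{97}\sigma_0$.

By (4), we can fix $B$ so large that $E[2^{(i+1)/2};\text{no stop}]\le1$ in every attempt. Then $2^{j/2}$, set to zero upon success, is a supermartingale. From $j$, the index reaches $j'$ or more with probability at most $2^{-(j'-j)/2}$.

Failure thus has probability at most $2^{-g/2}\le1/w$. Averaging over the first index shows that each scale is attempted with probability at most $4/g$. Apply (5) to each attempt, conditionally on its past, to obtain (2). ||

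## III. FROM AVERAGES TO EVERY PERIOD

This section converts a plan with small average loads into a plan with small load in all periods.

Let $W=R^2$ and $T=\max(Hw,2W)$. A *progression of difference $d\le n$* is the set of periods with a given residue modulo $d$ in a block $[j\sigma,(j+1)\sigma)$, where

$$\sigma\text{ is a power of two},\qquad R\le\sigma\le T,\qquad 0\le j\le3R^2,\qquad j\sigma<T .$$

There are $O(n^2R^2\log T)$ progressions. Each has between $\sigma/(2d)$ and $2\sigma/d$ members.

Let $t_1$ be uniform on $[W,2W)$. Consider a position that follows the refilling rule of a fixed plan $\bar x(\cdot)$ until time $t_1$, and any rule afterwards. Let $V(t)$ be its rank. Its *label* is the label of $V(t_1)$. Let $y_d(t)$ be the vector whose $s$th entry is

$$P\big(V(t)=s,\ t_1\le t,\ \text{the label is }d\big).$$

**Lemma 4:**

Suppose that

(a) $\|\bar x(t)\|\le\rho$ for $t<2W$;

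(b) for each label $d$, the mean of $y_d(t)$ over every progression of difference $d$ has load at most $\rho$;

(c) $y^*$ is an equilibrium with $\|y^*\|\le\rho$.

Then some plan from $x$ converges to $y^*$ and has load at most $O(\kappa+1)\rho+O(n^3\log T/w)$ in every period.

**Proof:**

*Construction.* For $k\ge2$ choose $t_k$ independently and uniformly in $[R^{k+1},2R^{k+1})$. A new position follows the history $V$, but it pauses on reaching each step $t_k$, $k\ge1$. Let $d$ be the label and let $s=V(t_k)$.

In pause $k$ the position imitates the reference chain for the window length $R^{k+1}$, using fresh randomness. It stops according to Lemma 3, with $\sigma_0=R^k$, applied to the returns to $s$ at multiples of $d$. Write $\Sigma_k$ for the set of scales and $D_k$ for the delay. The first pause begins with the additional delay $D_0$ of Lemma 2. After a successful pause the position is back in $s$, and it resumes $V$ where it left off.

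The pause fails if $s$ is not $R^{k+1}$-heavy, if the imitation or the stopping rule fails, or if $D_0>w^{45}$. Failure is declared as soon as a delay exceeds its allowed length. After a failure we refill arbitrarily. Every move obeys $Q$ conditionally on the past, so this defines a plan.

*Exceptional events.* Fix a period $t<T$ and a ceiling $a$. Pause $k$ lasts at most $2w^{97}R^k$ periods. By Lemmas 1–3 it fails with probability $O(n^3/w)$. Here Lemma 1(i) is applied to $\bar x$ for $k=1$, and to the plan defined by $V$ for $k\ge2$.

Since $t_k$ is uniform and independent of the earlier pauses, pause $k$ is in progress in period $t$ with probability $O(w^{-3})$. Only $O(\log T)$ pauses can start before $T$. These events together contribute $O(n^3\log T/w)$ to the load.

Positions that have not yet reached $t_1$ contribute at most $\rho$, by (a).

*The law of the delay.* Every remaining position has completed exactly $k$ pauses, for some $k\ge1$. Its rank is $V(t-\Delta_k)$, where $\Delta_k=D_0+\dots+D_k$ and $t-\Delta_k\ge t_1$. This requires $R^{k+1}\le t<3R^{k+2}$, which allows at most two values of $k$. Fix one of them.

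Condition on the entire history $V$ and on all the $t_j$, and suppose that the ranks of the first $k$ pauses are heavy. The delays $D_0,\dots,D_k$ of the reference chains are then independent multiples of $d$. By Lemma 2 we may replace $D_0$ by $D_0+U$, at a cost of $3/w$ in probability.

On success, $D_0+\dots+D_{k-1}+dw\le R^k$. Given these earlier delays, the modified total equals $r$ only if $D_k$ lies in a certain interval of $dw$ integers, all at least $r-R^k$, and $U$ takes the one matching value. Cover that interval by $d$ intervals of length $w$ and use Lemma 3. The probability of success with total $r$ is at most

$$\nu_d(r)=\frac{O(1)}{|\Sigma_k|}\sum_{\sigma\in\Sigma_k}\frac d\sigma\,\mathbf 1\big[d\mid r,\ 0\le r\le(B+1)\sigma\big]. \tag{1}$$

This bound depends on the history only through its label. It also uses Lemma 3's density bound only for the last pause, so the constants of successive pauses do not multiply.

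*The load.* Remove the conditioning. Apart from a total of $3/w$, the positions under consideration contribute at most

$$\sum_d\ \sum_{0\le r\le t}\nu_d(r)\,y_d(t-r)a .$$

For each $\sigma$ in (1), the periods $t-r$ are covered by $B+2$ progressions of difference $d$. These are admissible because $R^k\le\sigma\le t<\min(T,3R^{k+2})$. By (b), each label contributes $O(\rho)$. There are at most $\kappa+2$ labels. This proves the load bound for $t<T$.

*The remaining periods.* Put $p^*=(y^*-y^*Q)/y^*v$ and $G^*=Q+vp^*$. This is the stationary linear rule of [1], and $y^*G^*=y^*$. Every row of $G^*$ is at least $p^*/H$. So $G^*$ contracts the distance between distributions by a factor $1-1/H$.

Let the position switch permanently to $G^*$ at an independent uniform time in $[0,T)$. In any period, the positions that have already switched contribute at most

$$\rho+\frac1T\sum_{j\ge0}(1-1/H)^j\le\rho+\frac1w .$$

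The others obey the bound just proved. The resulting plan converges to $y^*$. ||

Since $\log T=O(\log H+\log w)$, a value of $w$ polynomial in $n$, $\log H$ and $1/\varepsilon$ makes any error of order $n^3\log T/w$ smaller than $\varepsilon$. We fix such a value.

**Theorem 3:**

For every $n$, $H$ and $\varepsilon\in(0,1)$ there is a family $\mathcal W$ of $(n\log(2H)/\varepsilon+2)^{O(1)}$ weightings, each uniform on a finite arithmetic progression, such that

$$\rho(\mathcal W)\le\rho^*\le O(\kappa+1)\,\rho(\mathcal W)+\varepsilon .$$

The same family serves for every $n$ rank system with attrition rates at least $1/H$, every initial distribution, and all ceilings in $[0,1]^n$.

**Proof:**

Take the point masses at the periods $t<2W$, the uniform weightings on the progressions, and the uniform weighting on $[0,T)$. Suppose all these averages of a plan have load at most $\rho$. Let $V$ follow that plan throughout. Then (a) holds, and (b) holds because $y_d(t)\le x(t)$.

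Let $(z,u)$ be the average of the plan over $[0,T)$, and put $G=Q+vu/ue$. We have $|zG-z|_1\le2/T$, and $G$ contracts by the factor $1-1/H$. Its stationary distribution $y^*$ is therefore an equilibrium with $|y^*-z|_1\le2H/T\le2/w$. Apply Lemma 4 with $\rho+2/w$. ||

## IV. A LINEAR PROGRAM

This section makes the bound computable. Although $\mathcal W$ is small, the definition of $\rho(\mathcal W)$ still involves exponentially many appointment vectors. Grinold and Stanford avoid this difficulty because a geometrically weighted sum of distributions satisfies a closed linear equation. We join many such equations together.

Put $\theta_0=0$ and

$$\tau_i=\max(1,\lfloor\theta_i/R^5\rfloor),\qquad\theta_{i+1}=\theta_i+\tau_i .$$

An independent clock starts in phase 0. After each period spent in phase $i$, it advances with probability $1/\tau_i$. Phase $i$ then starts at a time $S_i$ with

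$$ES_i=\theta_i,\qquad\operatorname{Var}S_i=\sum_{j<i}\tau_j(\tau_j-1)\le\theta_i^2/R^5. \tag{1}$$

For $i<2W$, phase $i$ is exactly period $i$. We retain the $O(R^5\log T)$ phases with $\theta_i<3T$.

For a label $d$ and a residue $c$ modulo $d$, let $b_{idc}$ be the expected number of periods of phase $i$ that are congruent to $c$. These numbers are found by solving the linear flow equations of the clock. Let $\Pi_d$ be the diagonal projection onto the ranks with label $d$.

All variables below are nonnegative. We abbreviate $y^+_{idc}=y_{idc}Q+u_{idc}$, and terms with phase $-1$ are zero.

$$\begin{aligned}
&\text{Minimize}\quad\rho\\
&\text{Subject to}\\
&\quad\bar x(0)=x,\quad\bar x(t+1)=\bar x(t)Q+\bar u(t),\quad\bar u(t)e=\bar x(t)v,\quad\|\bar x(t)\|\le\rho\quad(t<2W),\\
&\quad y_{idc}=\Big(1-\frac1{\tau_i}\Big)y^+_{i,d,c-1}+\frac{y^+_{i-1,d,c-1}}{\tau_{i-1}}+\mathbf 1[W\le i<2W,\ i\equiv c]\,\frac{\bar x(i)\Pi_d}W,\\
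&\quad u_{idc}e=y_{idc}v,\qquad\|y_{idc}\|\le\rho\,b_{idc},\\
&\quad y^*\ge y^*Q,\qquad y^*e=1,\qquad\|y^*\|\le\rho .
\end{aligned} \tag{2}$$

**Theorem 4:**

The optimal value $\underline\rho$ of (2) satisfies

$$\underline\rho\le\rho^*\le O(\kappa+1)\,\underline\rho+\varepsilon .$$

For rational data it can be computed in time polynomial in $1/\varepsilon$ and the length of the data. This remains true if the ceilings are available only through queries, with a known bound on the encoding length of each.

**Proof:**

Let $V$ follow an optimal plan, independently of $t_1$ and of the clock. Consider the periods $t\ge t_1$ with phase $i$, label $d$ and residue $c$. Let $y_{idc}$ count the expected visits to each rank in those periods, and let $u_{idc}$ count the expected appointments.

The flow equations in (2) hold. Their three terms account for remaining in the phase, entering it, and receiving a label. Since the clock is independent of $V$, we have $\|y_{idc}\|\le\rho^*b_{idc}$. Any limit point of the running averages of the plan is an equilibrium with load at most $\rho^*$. Hence $\underline\rho\le\rho^*$.

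Conversely, take a solution of (2). Let $V$ follow $\bar x$ until $t_1$. Afterwards let it refill according to $u_{idc}/u_{idc}e$ when its phase, label and residue are $(i,d,c)$. Refill arbitrarily if this is undefined.

For this fixed rule the flow equations have a unique solution, since every phase is left with positive probability. So the expected visits of $V$ are exactly the $y_{idc}$.

Conditions (a) and (c) of Lemma 4 are constraints of (2). To check (b), take a progression $I$ of difference $d$ and residue $c$ in the block $[j\sigma,(j+1)\sigma)$. Let $i_-$ be the last index with $\theta_i\le\max(0,(j-1)\sigma)$. Let $i_+$ be the first with $\theta_i\ge(j+2)\sigma$.

All phases before $i_+$ are retained and have $\tau_i\le\sigma$. Thus $\theta_{i_+}-\theta_{i_-}\le5\sigma$ and $\theta_{i_+}\le4R^2\sigma$. By (1) and Chebyshev's inequality, the block lies in $[S_{i_-},S_{i_+})$ except with probability $32/R\le1/w$. For every ceiling $a$, therefore,

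$$\sum_{t\in I}y_d(t)a\ \le\ \rho\sum_{i_-\le i<i_+}b_{idc}+\frac{|I|}w\ \le\ \rho\Big(\frac{5\sigma}d+1\Big)+\frac{|I|}w\ \le\ |I|\Big(12\rho+\frac1w\Big).$$

Lemma 4, applied with $12\rho+1/w$, gives the upper bound.

Program (2) has polynomially many variables, and its coefficients have polynomial length. A query separates each load constraint. A rational linear program with a separation oracle and a known bound on the length of its inequalities is solvable in oracle polynomial time [17]. ||

## V. USE OF THE RESULTS

Suppose that the share of staff in the $k$th of several groups of ranks may never exceed $b_k>0$. Put $b=\min b_k$. Take as ceilings the group indicators multiplied by $b/b_k$, and set $\varepsilon=b/2$. The work is then polynomial in $1/b$ and the length of the data.

If $\underline\rho>b$, no plan respects the limits forever. Otherwise some plan respects, in every period, the limits enlarged by a factor $O(\kappa+1)$. Lemma 4 allows any equilibrium within the limits as $y^*$. We may therefore take the optimum of the average cost program in [1]. The plan then attains the long run cost bound of their Theorem 4.

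Without demotions the enlargement is an absolute constant, while discounted averages can lose a factor of order $n$. With arbitrary transfers it is $O(\sqrt n)$. By Theorem 1, this is within a factor $O(\log^{3/2}n)$ of the best possible for polynomially many prescribed weightings or queries.

The results have limitations.

- The polynomials have very high degree, so the program of Section IV is not proposed as a practical tool.
- The guarantee is informative only for limits that are small compared with $1/(\kappa+1)$. Our delays also need not preserve discounted cost.
- The systems in Theorems 1 and 2 use cyclic transfers and very low attrition.
- For algorithms that can read an explicit list of ceilings, Theorem 2 excludes only constant factors, assuming $\mathrm P\ne\mathrm{NP}$. We have not determined whether they can improve the exponent $1/2$.
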